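\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\allowdisplaybreaks

\begin{document}

\title{Maximal Quantum Leakage for Secrets of Bounded Length and for Deterministic Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Maximal quantum leakage bounds the factor by which a quantum encoding of classical data raises the probability of guessing a secret function of the data. Its known formula is a worst case over randomized secrets of unlimited length. We refine it to secrets of any given length and to deterministic secrets, for finite alphabets and finite-dimensional systems. For $n$ independent and identically distributed symbols, encoded separately and measured collectively, the leakage of $nR$-bit secrets is $nL(R)-O(\sqrt{n\log n})$, where $L$ has a single-letter formula. The upper bound has no error term, and the known formula is the value of $L$ at large $R$. Deterministic secrets leak at rate $L(H_\infty(X))$, where $H_\infty$ is the min-entropy. For an arbitrary prior and an arbitrary encoding in dimension $d$, a convex program gives both leakages within $\log_2(e+\ln d)+2$ bits. For distinct pure states, we find the exact rate $R$ at which $L$ reaches the maximal quantum leakage. Finally, for a family of qubit encodings, collective measurements exceed adaptive qubit-by-qubit measurements by an unbounded factor in the leakage of short secrets.
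\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is how much a quantum encoding $x\mapsto\rho^x$ of classical data $X$ reveals about a secret of a given length. A secret is a possibly randomized function $Z$ of the data, such as a label, an attribute, or a key. Following the classical work of Issa, Wagner, and Kamath~\cite{IWK}, Farokhi~\cite{Farokhi} defined the maximal quantum leakage $\Q$ as the largest increase, over all secrets, in the logarithm of the probability of a correct guess. The main theorem of that work~\cite[Theorem~1]{Farokhi} is
\begin{align}\label{eq:source}
\Q=\sup_{\{F_y\}}\log\sum_y\max_x\tr(\rho^xF_y),
\end{align}
where the supremum is over measurements. Yang, Yu, and Cheng~\cite{YYC} extended this to maximal $\alpha$-leakage, which they identified with a measured R\'enyi capacity. Xiao, Zhao, Zhu, and Farokhi~\cite{XZZF} reduced~\eqref{eq:source} to minimum-error state discrimination. By these results and semidefinite duality~\cite{KRS},
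\begin{align}\label{eq:sdp}
2^{\Q}=\max_{\{F_x\}}\sum_x\tr(\rho^xF_x)=\min_{\tau\succeq\rho^x\ \forall x}\tr\tau .
\end{align}
Optimal encodings and perturbation bounds for $\Q$ are studied in~\cite{FX,ZXF}.

These formulas maximize over all secrets. The secret used to attain~\eqref{eq:source} splits the data at random into values that are no more likely than the rarest symbol. It takes at least as many values as the data. The formulas therefore leave open how much is revealed about a shorter secret, or about a deterministic function of nonuniform data.

We answer both questions for independent and identically distributed (i.i.d.) data that are encoded symbol by symbol. The answer is a concave function $L$, given by a single-letter formula, which rises from $0$ to $\Q$. Theorem~\ref{tho:main} can be read as follows.
\begin{quote}
Access to $n$ encoded symbols multiplies the probability of guessing an $nR$-bit secret by at most $2^{nL(R)}$. At every $R$, some secret attains this bound up to a subexponential factor.
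\end{quote}
For deterministic secrets, $R$ is capped at the min-entropy of one symbol. Equation~\eqref{eq:source} is the right-hand end of this curve. Without any independence assumption, Theorem~\ref{tho:oneshot} determines both leakages up to an additive term that is doubly logarithmic in the dimension.

Some remarks on the relation to earlier work are in order. The proof of~\eqref{eq:source} fixes a measurement and applies the classical theorem. Applying this idea symbol by symbol cannot give $L$, because short secrets can require collective measurements (Proposition~\ref{prop:collective}). Bounds in terms of R\'enyi information, as used for strong converses~\cite{WWY,MO} and for $\alpha$-leakage~\cite{YYC}, form one edge of a triangle of bounds that defines $L$. That edge is not enough (Proposition~\ref{prop:edge}).

For commuting states, our problem is close to that of agreeing on random bits without communication. Bogdanov and Mossel~\cite{BM} treated the binary symmetric source by hypercontractivity and random coding; see also~\cite{GR,LCV,YT}. Li and El Gamal~\cite{LE} bounded the advantage in guessing functions of classical data by maximal correlation. Our upper bound is a quantum form of the hypercontractivity argument, and it tensorizes by an argument of King~\cite{King}. Our lower bound uses universal permutation-invariant states as in~\cite{HT,MO}. It also rounds a relaxed strategy at random, as is done for channel coding by Barman and Fawzi~\cite{BF} and, with matrix concentration, by Oufkir and Berta~\cite{OB}. To our knowledge, the resulting formula for noncommuting states is new.

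Section~\ref{sec:def} gives the definitions and the two theorems. Section~\ref{sec:prop} compares $L$ with earlier bounds, Section~\ref{sec:coll} treats collective measurements, and Section~\ref{sec:conc} lists open problems. All proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Preliminary Definitions and Notations}
We write $\log$ for the logarithm to base two. The data $X$ takes values in a finite set $\X$ with law $p$, and $p_{\min}:=\min_xp(x)>0$. The states $\rho^x$ belong to a system $A$ of finite dimension $d$. Measurements are positive operator-valued measures (POVMs). The pair $(X^n,A^n)$ has law $p^{\otimes n}$ and states $\rho^{x_1}\otimes\dots\otimes\rho^{x_n}$.

The symbol $\|\cdot\|_q$ denotes the $\ell_q$ norm of a vector or the Schatten norm of a matrix, with $1/0:=\infty$. For $f:\X\to\mathbb{R}$ and a weight $u$ on $\X$, put
\begin{align*}
u(f):=\sum_xu(x)f(x),\qquad Tf:=\sum_xp(x)f(x)\rho^x .
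\end{align*}
We use the same notation for $(X^n,A^n)$. The min-entropy of a random variable is $H_\infty(Z):=-\log\max_z\mathbb{P}\{Z=z\}$.

\section{Definition and Computation of Leakage for Bounded Secrets}\label{sec:def}
A \emph{secret} is a finite-valued random variable $Z$ generated from $X$ with conditional probabilities $f_z(x):=\mathbb{P}\{Z=z\,|\,X=x\}$. An adversary who uses the POVM $\{F_z\}$ guesses it with probability $\sum_z\tr(F_zTf_z)$. The adversary's advantage, in bits, is
\begin{align*}
\Adv(Z):=\log\frac{\max_{\{F_z\}}\sum_z\tr(F_zTf_z)}{\max_z\mathbb{P}\{Z=z\}} .
\end{align*}
Maximal quantum leakage is $\Q=\sup_Z\Adv(Z)$.

\begin{definition}[Leakage for Bounded Secrets]
For an integer $M\geq1$, let $\Q_M(X\to A)$ be the supremum of $\Adv(Z)$ over secrets with at most $M$ values. Let $\Q^{\det}_M(X\to A)$ be the same supremum over deterministic functions of $X$.
\end{definition}

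The formula for these quantities has two parameters, which range over the triangle
\begin{align*}
\Delta:=\{(a,b):a\geq0,\ b\geq0,\ a+b\leq1\}.
\end{align*}
Given $(a,b)\in\Delta$, a density operator $\sigma\succ0$, and a probability vector $r>0$ on $\X$, define the norms
\begin{align*}
\|\omega\|_{\sigma}&:=\big\|\sigma^{-(1-b)/2}\,\omega\,\sigma^{-(1-b)/2}\big\|_{1/b},\\
|f|_{r}&:=\big\|p^a\,r^b f\big\|_{1/(a+b)},
\end{align*}
where the second line uses pointwise powers and products. Let
\begin{align*}
C_{a,b}(\sigma,r):=\max_{f\geq0,\,f\neq0}\frac{\|Tf\|_\sigma}{|f|_r}.
\end{align*}

\begin{definition}[Leakage Curve]
Put $\Lambda(a,b):=\inf_{\sigma,r}\log C_{a,b}(\sigma,r)$. The leakage curve is
\begin{align}\label{eq:L}
L(R):=\inf_{(a,b)\in\Delta}\big[(1-a)R+\Lambda(a,b)\big],\quad R\geq0.
\end{align}
\end{definition}

The definition involves only one symbol and one $d$-dimensional system.

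\begin{theorem}\label{tho:main}
For every finite ensemble $\{p(x),\rho^x\}$ in finite dimension, the following hold.
\begin{enumerate}
\item[(i)] For every $n\geq1$, every secret $Z$ of $X^n$ satisfies
\begin{align*}
\Adv(Z)\leq nL\big(H_\infty(Z)/n\big).
\end{align*}
\item[(ii)] There is a constant $c$, depending only on $p$ and $d$, such that for all $n\geq2$ and $M\geq1$, with $R=(\log M)/n$,
\begin{align*}
0\leq nL(R)-\Q_M(X^n\to A^n)\leq c\sqrt{n\log n}.
\end{align*}
The same holds for $\Q_M^{\det}(X^n\to A^n)$ with $R$ replaced by $\min\{R,H_\infty(X)\}$.
\item[(iii)] $L$ is concave, nondecreasing, and $1$-Lipschitz, and $0\leq L(R)\leq\min\{R,\Q\}$. Moreover, $L(R)=\Q$ for $R\geq\log(1/p_{\min})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds and part (iii) are in Appendix~\ref{app:upper}. The lower bounds are in Appendix~\ref{app:lower}.
\end{proof}

For $n=1$, part (i) replaces the guarantee $\Adv(Z)\leq\Q$ of~\cite{Farokhi} by $\Adv(Z)\leq L(H_\infty(Z))$, for every ensemble. Part (ii) shows that no smaller function can replace $L$ in part (i) for all $n$. Taking $M=|\X|^n$ shows that deterministic secrets of unrestricted length leak at rate exactly $L(H_\infty(X))$.

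Correlated data and joint encodings are covered by the next result, at the price of a less explicit formula. Write $H_+$ for the positive part of a Hermitian matrix $H$. For $0<\beta\leq1$, define the convex program
\begin{align}\label{eq:D}
D(\beta):=\inf_{u\geq0,\,\tau\succeq0}\ &\sum_xu(x)+\tr\tau\\
\text{s.t.}\quad&\tr(Tf-\tau)_+\leq u(f)\nonumber\\
&\text{for all } f\in[0,1]^{\X}\text{ with }p(f)\leq\beta,\nonumber
\end{align}
and put $U(k):=k+\log D(2^{-k})$ for $k\geq0$.

\begin{theorem}\label{tho:oneshot}
For every finite ensemble in dimension $d$ and every $M\geq1$, with $k=\log M$,
\begin{align*}
0\leq U(k)-\Q_M(X\to A)\leq\log(e+\ln d)+2.
\end{align*}
The same holds for $\Q_M^{\det}(X\to A)$ with $k=\min\{\log M,H_\infty(X)\}$. Moreover, $U(k)\leq\Q$, with equality for $k\geq\log(1/p_{\min})$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:oneshot}.
\end{proof}

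The error does not depend on the prior, the alphabet, or $M$. For an encoding into $N\geq1$ qubits it is at most $\log N+4$ bits.

\section{Properties of the Leakage Curve}\label{sec:prop}
We first locate the earlier bounds inside~\eqref{eq:L}. The vertex $(a,b)=(1,0)$ gives $\Q$. The edge $a+b=1$ gives the sandwiched R\'enyi information, which for $\alpha=1/b\in(1,\infty)$ is
\begin{align*}
\widetilde I_\alpha:=\frac1{\alpha-1}\log\inf_\sigma\sum_xp(x)\|\rho^x\|_\sigma^\alpha .
\end{align*}
As a running example, let $X$ be uniform on $\{-1,1\}$ and use the qubit states
\begin{align}\label{eq:qubit}
\ket{\psi_x}=\sqrt{1-\lambda}\,\ket0+x\sqrt\lambda\,\ket1,\quad 0<\lambda<\tfrac12 .
\end{align}
Their trace distance is $\eta:=2\sqrt{\lambda(1-\lambda)}<1$.

\begin{proposition}\label{prop:edge}
For every ensemble and $0<b<1$, we have $\Lambda(1-b,b)=(1-b)\widetilde I_{1/b}$. For the encoding~\eqref{eq:qubit},
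\begin{align*}
L(R)\leq\Big(\frac32-\frac1{1+\eta}\Big)R<R\quad\text{for all }R>0.
\end{align*}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:edge}.
\end{proof}

Both $\widetilde I_\alpha$ and $\Q$ are at least the Holevo information $\chi$. For $R\leq\chi$, the edge therefore gives only the trivial bound $R$, which permits a perfect guess. For example, two pure states with overlap $1/\sqrt2$ have $\chi\approx0.60$, while Proposition~\ref{prop:edge} gives $L(R)\leq0.92R$ at every rate.

Next we ask how long a secret must be for its leakage to reach $\Q$. Let $\mathcal{O}$ be the set of POVMs that attain the maximum in~\eqref{eq:sdp}, and define
\begin{align*}
R^*:=\min_{\{F_x\}\in\mathcal{O}}\ 2^{-\Q}\sum_x\tr(\rho^xF_x)\log\frac1{p(x)} .
\end{align*}

\begin{proposition}\label{prop:threshold}
Suppose that the $\rho^x$ are distinct pure states. Then $L(R)=\Q$ if and only if $R\geq R^*$. In particular, deterministic secrets leak at rate $\Q$ if and only if the value of~\eqref{eq:sdp} is unchanged when $\X$ is restricted to its most likely symbols.
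\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:threshold}.
\end{proof}

For such encodings of uniform data, $R^*=\log|\X|$, so $\Q$ overstates the leakage at every rate below that of the data. For a biased bit encoded in two distinct pure states, $\Q$ always overstates the leakage rate of deterministic secrets.

\section{Effect of Collective Measurements on Leakage}\label{sec:coll}
For unrestricted secrets, collective measurements on $A^n$ bring no gain, since tensor powers of the two optimizers in~\eqref{eq:sdp} remain feasible and have equal value. Short secrets behave differently. Call an adversary \emph{sequential} if it measures the $n$ systems one at a time, each once. The order and the POVMs may depend on earlier outcomes.

\begin{proposition}\label{prop:collective}
Let $m\geq16$ be a power of two, and use the encoding~\eqref{eq:qubit} with $\lambda=2^{-m}$. For an integer $j\geq1$, let $n=j2^m$ and $M=2^{jm}$. Then
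\begin{align*}
\Q_M(X^n\to A^n)\geq j\log(m/5).
\end{align*}
A sequential adversary has advantage at most $5j$ on every secret of $X^n$ with at most $M$ values.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:collective}.
\end{proof}

At the rate $R=m2^{-m}$, the ratio of the two leakages is thus at least $\frac15\log(m/5)$, which is unbounded in $m$. The collective measurement in the proof is adapted from Guha's Hadamard receiver~\cite{Guha}.

\section{Conclusions and Future Work}\label{sec:conc}
For i.i.d.\ data encoded symbol by symbol, we determined the leakage rate of randomized and deterministic secrets of every length. Maximal quantum leakage is the limiting value for long randomized secrets. For general ensembles, we determined the same leakages within $\log(e+\ln d)+2$ bits. The following questions remain open.
\begin{itemize}
\item \textit{Error Terms}: We do not know whether the error in Theorem~\ref{tho:main} can be reduced to $O(\log n)$, or that in Theorem~\ref{tho:oneshot} to a constant.
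\item \textit{Algorithms}: The maximization over $f$ in~\eqref{eq:L} is not concave, and~\eqref{eq:D} has infinitely many constraints. We give no efficient algorithm for large alphabets.
\item \textit{Mixed States}: Proposition~\ref{prop:threshold} uses purity to exclude ties between symbols. An equally simple expression for the threshold of mixed states would be useful.
\end{itemize}

\appendix

\section{Proofs of the Results}\label{sec:proofs}
Besides~\eqref{eq:sdp} and the minimax theorem, we use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Lieb--Thirring inequality}~\cite{Araki}. For $P\succeq0$, any matrix $B$, and $\alpha\geq1$, we have $\tr(BPB^\dag)^\alpha\leq\tr[(B^\dag B)^\alpha P^\alpha]$.
\item[(F2)] \emph{Additivity of the sandwiched conditional R\'enyi entropy}~\cite[Chap.~5]{Tom}. Let $\alpha=1/b\in(1,\infty)$. For finite families of positive semidefinite matrices, $\inf_\sigma\sum_j\|\omega_j\|_\sigma^\alpha$ is multiplicative under the product $\{\omega_j\},\{\omega'_{j'}\}\mapsto\{\omega_j\otimes\omega'_{j'}\}$.
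\item[(F3)] \emph{Universal state}~\cite{CKR,HT}. There is a permutation-invariant state $\bar\sigma$ on $A^\ell$ such that $\tau\preceq(\ell+1)^{d^2}\bar\sigma$ for every permutation-invariant state $\tau$.
\item[(F4)] \emph{Matrix Chernoff bound}~\cite[Theorem~5.1.1]{Tropp}. Independent random $d\times d$ matrices with $0\preceq F_i\preceq I$ satisfy $\E\|\sum_iF_i\|_\infty\leq(e-1)\|\sum_i\E F_i\|_\infty+\ln d$.
\item[(F5)] \emph{Assignment rounding}~\cite{ST}. Suppose jobs of size at most $\beta$ are assigned fractionally to machines, with linear costs and all loads at most $\beta$. Then there is an integral assignment of no greater cost with all loads at most $2\beta$.
\item[(F6)] \emph{Two-point inequality}~\cite[Chap.~9]{OD}. If $X$ is uniform on $\{-1,1\}$, $1\leq q\leq2$, and $|\epsilon|\leq1$, then $(1+(q-1)\epsilon^2)^{1/2}\leq(\E(1+\epsilon X)^q)^{1/q}$.
\end{enumerate}

\subsection{Two Lemmas Common to Both Theorems}
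For $0<\beta\leq1$, let $G(\beta)$ be the supremum of $\sum_z\tr(F_zTf_z)$ over finite families with
\begin{align*}
f_z\geq0,\quad\sum_zf_z\leq1,\quad p(f_z)\leq\beta,\\
F_z\succeq0,\quad\sum_zF_z\preceq I.
\end{align*}
Put $\Phi(k):=k+\log G(2^{-k})$, and write $\Phi_n$ for this function for $(X^n,A^n)$. Clearly $\Phi(0)=0$. For each $x$ with $p(x)\geq\beta$, we may take $f_x=(\beta/p(x))1_{\{x\}}$, which is the construction of~\cite{IWK}. Hence every POVM $\{F_x\}$ gives
\begin{align}\label{eq:shatter}
\Phi(k)\geq\log\sum_{x:\,p(x)\geq2^{-k}}\tr(\rho^xF_x).
\end{align}

\begin{lemma}\label{lem:reduce}
The function $\Phi$ is nondecreasing, and $\Adv(Z)\leq\Phi(H_\infty(Z))$ for every secret. With $k=\log M$,
\begin{align*}
\Phi(k)-1\leq\Q_M(X\to A)\leq\Phi(k).
\end{align*}
The same holds for $\Q_M^{\det}$ with $k=\min\{\log M,H_\infty(X)\}$.
\end{lemma}

\begin{proof}
Scaling every $f_z$ by $\theta\in(0,1]$ shows that $G(\theta\beta)\geq\theta G(\beta)$, so $\Phi$ is nondecreasing. The bound on $\Adv(Z)$ follows from the definition of $G$. The upper bounds follow because $H_\infty(Z)\leq\log M$, and also $H_\infty(Z)\leq H_\infty(X)$ when $Z$ is deterministic.

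For the lower bounds, let $\beta=2^{-k}\geq1/M$ and take any family that is feasible for $G(\beta)$. Divide $1-\sum_zf_z$ equally among $\lceil1/\beta\rceil$ new values, and assign $I-\sum_zF_z$ to any guess. This gives a secret whose values have probability at most $\beta$. Its guessing probability is at least the value of the family.

In the deterministic case, $p(x)\leq\beta$ for all $x$. Apply (F5) with jobs $x$ of size $p(x)$, machines $z$, and costs $p(x)(1-\tr(F_z\rho^x))$. The secret becomes deterministic, its probabilities are at most $2\beta$, and its guessing probability does not decrease.

In both cases, while more than $M$ values remain, merge the two least likely values and the corresponding guesses. The merged value has probability at most $2/(M+1)\leq2\beta$, and the guessing probability does not decrease. Taking the supremum over families gives advantage at least $\log(G(\beta)/(2\beta))=\Phi(k)-1$.
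\end{proof}

The next lemma allows the constraints on $\sum_zf_z$ and $\sum_zF_z$ to hold only on average.

\begin{lemma}\label{lem:round}
Let $(f,F)$ be a random pair with finitely many values, such that $0\leq f\leq1$, $p(f)\leq\beta$, and $0\preceq F\preceq I$. If $K>0$ satisfies $K\E f\leq1$ pointwise and $K\E F\preceq I$, then
\begin{align*}
G(\beta)\geq\frac{K\,\E\tr(FTf)}{2(e+\ln d)}.
\end{align*}
\end{lemma}

\begin{proof}
Draw $\lceil K\rceil$ independent copies $(f_z,F_z)$. Put
\begin{align*}
g_z(x):=\sum_{z'\neq z}f_{z'}(x),\qquad h_z:=\Big\|\sum_{z'\neq z}F_{z'}\Big\|_\infty .
\end{align*}
We have $1+g_z\geq\sum_{z'}f_{z'}$ and $1+h_z\geq\|\sum_{z'}F_{z'}\|_\infty$. Thus the family $f_z/(1+g_z)$, $F_z/(1+h_z)$ is feasible for $G(\beta)$. The pair $(g_z,h_z)$ is independent of $(f_z,F_z)$, so the expected value of this family is
\begin{align*}
\sum_{z,x}p(x)\,\E\big[f_z(x)\tr(F_z\rho^x)\big]\;\E\frac1{(1+g_z(x))(1+h_z)} .
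\end{align*}
Since $\lceil K\rceil-1<K$, we have $\E g_z(x)\leq1$, and (F4) gives $\E h_z\leq e-1+\ln d$. The function $1/((1+g)(1+h))$ is jointly convex for $g,h\geq0$. By Jensen's inequality, the last expectation is at least $1/(2(e+\ln d))$.
\end{proof}

\subsection{Proof of Theorem~\ref{tho:main}: Upper Bounds}\label{app:upper}
Fix $(a,b)\in\Delta$. Here and in the next subsection,
\begin{align*}
\alpha:=1/b,\qquad s:=1-b,\qquad t:=a+b.
\end{align*}
Let $0\preceq F\preceq I$ and $\omega\succeq0$. H\"older's inequality and (F1) give
\begin{align*}
\tr(F\omega)\leq\|\sigma^{s/2}F\sigma^{s/2}\|_{1/s}\|\omega\|_\sigma\leq(\tr\sigma F)^s\|\omega\|_\sigma,
\end{align*}
because $F^{1/s}\preceq F$. For $0\leq f\leq1$, the bound $f^{1/t}\leq f$ and H\"older's inequality give
\begin{align*}
|f|_r\leq\Big(\sum_x(pf)^{a/t}(rf)^{b/t}\Big)^t\leq p(f)^a\,r(f)^b .
\end{align*}
When $s=0$ or $t=0$, the final bounds are immediate, with zeroth powers read as $1$. For any family that is feasible for $G(\beta)$, we obtain
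\begin{align}
\sum_z\tr(F_zTf_z)&\leq C_{a,b}(\sigma,r)\,\beta^a\sum_zr(f_z)^b(\tr\sigma F_z)^{1-b}\nonumber\\
&\leq C_{a,b}(\sigma,r)\,\beta^a,\label{eq:converse}
\end{align}
since $\sum_zr(f_z)\leq1$ and $\sum_z\tr\sigma F_z\leq1$.

To pass to $n$ symbols, we use King's argument~\cite{King} in the following form.

\begin{lemma}\label{lem:king}
For positive semidefinite $V_x,W_x$ and $1\leq\alpha\leq\infty$,
\begin{align*}
\Big\|\sum_xV_x\otimes W_x\Big\|_\alpha\leq\Big\|\sum_x\|W_x\|_\alpha V_x\Big\|_\alpha .
\end{align*}
\end{lemma}

\begin{proof}
After dropping zero terms and rescaling, $\|W_x\|_\alpha=1$ for all $x$. For $\alpha=\infty$, use $W_x\preceq I$. Otherwise let $B:=\sum_xV_x^{1/2}\otimes\bra x$ and $P:=\sum_xI\otimes\ket x\bra x\otimes W_x$. Then $\sum_xV_x\otimes W_x=(B\otimes I)P(B\otimes I)^\dag$. By (F1) and $\tr W_x^\alpha=1$, the trace of its $\alpha$th power is at most
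\begin{align*}
\tr\big[((B^\dag B)^\alpha\otimes I)P^\alpha\big]=\tr(B^\dag B)^\alpha=\tr\Big(\sum_xV_x\Big)^\alpha .
\end{align*}
This proves the lemma.
\end{proof}

We claim that
\begin{align}\label{eq:tensor}
C_{a,b}(\sigma^{\otimes n},r^{\otimes n})\leq C_{a,b}(\sigma,r)^n .
\end{align}
Write $C=C_{a,b}(\sigma,r)$. For $f\geq0$ on $\X^n$, put $g(x):=\|Tf(x,\cdot)\|_{\sigma^{\otimes(n-1)}}$. Lemma~\ref{lem:king}, with $V_x=p(x)\sigma^{-s/2}\rho^x\sigma^{-s/2}$, gives $\|Tf\|_{\sigma^{\otimes n}}\leq\|Tg\|_\sigma\leq C|g|_r$. By induction, $g(x)\leq C^{n-1}|f(x,\cdot)|_{r^{\otimes(n-1)}}$, and so $|g|_r\leq C^{n-1}|f|_{r^{\otimes n}}$. This proves~\eqref{eq:tensor}.

Equations~\eqref{eq:converse} and~\eqref{eq:tensor} yield
\begin{align}\label{eq:upper}
\Phi_n(nR)\leq nL(R)\quad\text{for all }n\geq1,\ R\geq0.
\end{align}
With Lemma~\ref{lem:reduce}, this proves (i) and the upper bounds on $\Q_M$ and $\Q_M^{\det}$ in (ii).

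For (iii), $L\geq\Phi\geq0$ by~\eqref{eq:upper}. As an infimum of affine functions with slopes in $[0,1]$, $L$ is concave, nondecreasing, and $1$-Lipschitz. The choice $(a,b)=(0,1)$, $r=p$ gives $L(R)\leq R$. At $(a,b)=(1,0)$ we have $|f|_r=p(f)$, so the maximum over $f$ is attained at a point mass. Hence $C_{1,0}(\sigma,r)=\max_x\|\sigma^{-1/2}\rho^x\sigma^{-1/2}\|_\infty$, and~\eqref{eq:sdp} gives $\Lambda(1,0)=\Q$. Thus $L\leq\Q$. Finally, for $R\geq\log(1/p_{\min})$, \eqref{eq:shatter} gives $L(R)\geq\Phi(R)\geq\Q$.

\subsection{Proof of Theorem~\ref{tho:main}: Lower Bounds}\label{app:lower}
There are three steps. We show that correlated choices of $\sigma$ and $r$ do not lower the constant in~\eqref{eq:tensor} below its single-letter optimum. We then extract a good set and a good projection for each $(a,b)$. Finally, we combine these pairs and apply Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:super}
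Let $(a,b)$ lie in the interior of $\Delta$. For every state $\sigma_\ell\succ0$ on $A^\ell$ and every probability vector $r_\ell>0$ on $\X^\ell$,
\begin{align*}
C_{a,b}(\sigma_\ell,r_\ell)\geq2^{\ell\Lambda(a,b)}.
\end{align*}
\end{lemma}

\begin{proof}
For $\omega\succeq0$, we have $\|\omega\|_\sigma=\|\omega^{1/2}\sigma^{-s}\omega^{1/2}\|_\alpha$. The map $\sigma\mapsto\sigma^{-s}$ is operator convex and operator decreasing. Hence $\|\omega\|_\sigma^\alpha$ is convex and decreasing in $\sigma$. With $q:=t/b>1$, the function
\begin{align}\label{eq:concave}
|f|_r^\alpha=\Big(\sum_xp(x)^{a/t}f(x)^{1/t}\,r(x)^{1/q}\Big)^q
\end{align}
is concave and increasing in $r$.

Fix $0<\kappa<2^{\Lambda(a,b)}$ and $0<\epsilon<1$. Let $\mathcal K$ be the compact convex set of pairs $(\sigma,r)$ with $\sigma\succeq\epsilon I/d$ and $r\geq\epsilon/|\X|$. At each point of $\mathcal K$, some $f\geq0$ has $\|Tf\|_\sigma^\alpha-\kappa^\alpha|f|_r^\alpha>0$. By compactness, finitely many functions $f_j$ suffice. These differences are convex in $(\sigma,r)$, so by the minimax theorem one convex combination of them is positive on all of $\mathcal K$. We absorb its weights into the $f_j$ and obtain
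\begin{align*}
\sum_j\|Tf_j\|_\sigma^\alpha>\kappa^\alpha\sum_j|f_j|_r^\alpha\quad\text{on }\mathcal K.
\end{align*}
For arbitrary $(\sigma,r)$, apply this to $\sigma'=(1-\epsilon)\sigma+\epsilon I/d$ and $r'=(1-\epsilon)r+\epsilon/|\X|$. We have $\|\omega\|_{\sigma'}\leq(1-\epsilon)^{-s}\|\omega\|_\sigma$ and $|f|_{r'}\geq(1-\epsilon)^b|f|_r$. With $\kappa':=(1-\epsilon)\kappa$, it follows that
\begin{align}\label{eq:family}
\inf_\sigma\sum_j\|Tf_j\|_\sigma^\alpha\geq(\kappa')^\alpha\sup_r\sum_j|f_j|_r^\alpha .
\end{align}

Now pass to the family of all products $f_{j_1}\otimes\dots\otimes f_{j_\ell}$. By (F2), the infimum in~\eqref{eq:family} is raised to the power $\ell$. By~\eqref{eq:concave}, the supremum equals $\|B\|_{q\to q}^q$ for the nonnegative matrix $B_{jx}=p(x)^{a/t}f_j(x)^{1/t}$. Applying $B$ to one coordinate at a time shows that $\|B^{\otimes\ell}\|_{q\to q}\leq\|B\|_{q\to q}^\ell$. So~\eqref{eq:family} holds for the product family with constant $(\kappa')^{\alpha\ell}$. Some nonzero member $f$ of that family therefore satisfies $\|Tf\|_{\sigma_\ell}\geq(\kappa')^\ell|f|_{r_\ell}$. Let $\epsilon\to0$ and $\kappa\to2^{\Lambda(a,b)}$.
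\end{proof}

A \emph{type class} is an orbit of $\X^\ell$ under permutations of the coordinates. Call $(S,\Pi)$ a \emph{test pair} if $S$ is a subset of one type class, $\Pi$ is a projection on $A^\ell$, and $v:=\tr(\Pi\,T1_S)>0$. Apply one uniformly random permutation to both $1_S$ and $\Pi$, and call the result $(f,F)$. Then $\tr(FTf)=v$ and $p(f)=p(1_S)$ for every permutation. Define
\begin{align*}
\beta_0:=p(f),\qquad\xi:=\|\E f\|_\infty,\qquad\zeta:=\|\E F\|_\infty,
\end{align*}
and associate with the test pair the affine function
\begin{align}\label{eq:phi}
\varphi(a,b):=\log\frac{v}{\beta_0^{\,a}\,\xi^b\,\zeta^{1-b}} .
\end{align}
We have $v\leq1$, $p_{\min}^\ell\leq\beta_0\leq\xi\leq1$, and $d^{-\ell}\leq\zeta\leq1$. With $c_0:=\log(d/p_{\min})$, this shows that $\varphi\leq c_0\ell$ on $\Delta$, and that both partial derivatives of $\varphi$ are at most $c_0\ell$ in absolute value.

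\begin{lemma}\label{lem:pairs}
There is a constant $c_1$, depending only on $|\X|$ and $d$, such that for all $\ell\geq1$ and $(a,b)\in\Delta$,
\begin{align*}
\sup_{(S,\Pi)}\varphi(a,b)\geq\ell L(R)-(1-a)\ell R-c_1\log(\ell+1)
\end{align*}
for every $R\geq0$.
\end{lemma}

\begin{proof}
Both sides are Lipschitz in $(a,b)$, so we may assume that $(a,b)$ is interior. Let $\nu\leq(\ell+1)^{|\X|}$ be the number of type classes. Let $\bar r$ give each class mass $1/\nu$, spread uniformly, and let $\bar\sigma$ be the state in (F3). Taking $\tau$ maximally mixed in (F3) shows that $\bar\sigma\succeq(\ell+1)^{-d^2}d^{-\ell}I$. Define
\begin{align*}
\Gamma:=\sup_{(S,\Pi)}\frac{\tr(\Pi\,T1_S)}{p(1_S)^a\,\bar r(1_S)^b\,(\tr\bar\sigma\Pi)^s}.
\end{align*}
For every test pair, $\xi=\nu\bar r(1_S)$. The normalized projection onto the top eigenspace of $\E F$ is a permutation-invariant state, so (F3) gives $\zeta\leq(\ell+1)^{d^2}\tr\bar\sigma\Pi$. Hence
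\begin{align}\label{eq:Gamma}
\sup\varphi(a,b)\geq\log\Gamma-(|\X|+d^2)\log(\ell+1).
\end{align}
It remains to compare $\Gamma$ with $C_{a,b}(\bar\sigma,\bar r)$.

First let $\omega=T1_S$, with $S$ inside one type class, and put $\gamma:=\Gamma p(1_S)^a\bar r(1_S)^b$. Then $\tr\Pi\omega\leq\gamma(\tr\bar\sigma\Pi)^s$ for every projection $\Pi$. Let $P_j$ be the spectral projection of $\bar\sigma$ for the interval $(2^{-j-1},2^{-j}]$. At most $J:=1+\ell\log d+d^2\log(\ell+1)$ of these are nonzero.

Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $P_j\omega P_j$ on the range of $P_j$. Take $\Pi$ to be the projection onto the first $i$ eigenvectors. This gives $i\mu_i\leq\gamma(i2^{-j})^s$, that is, $\mu_i\leq\gamma2^{-js}i^{-1/\alpha}$. Therefore
\begin{align*}
\|P_j\omega P_j\|_\alpha\leq\gamma2^{-js}(1+\ell\ln d).
\end{align*}
Put $Y:=\bar\sigma^{-s/2}\omega\bar\sigma^{-s/2}$. We have $Y=\sum_jY^{1/2}P_jY^{1/2}$, and the $j$th term has the same nonzero eigenvalues as $P_jYP_j$. Also, $\|P_jYP_j\|_\alpha\leq2^{(j+1)s}\|P_j\omega P_j\|_\alpha$. By the triangle inequality,
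\begin{align}\label{eq:weak}
\|T1_S\|_{\bar\sigma}=\|Y\|_\alpha\leq2J(1+\ell\ln d)\,\gamma .
\end{align}

Next let $f\geq0$ be supported on one type class. On this class $p^a\bar r^b$ has a constant value $w$, so $\gamma=\Gamma w|S|^t$ and $|f|_{\bar r}=w\|f\|_{1/t}$. List the values of $f$ as $f_1\geq f_2\geq\cdots$, ending with a zero. Then $f=\sum_i(f_i-f_{i+1})1_{S_i}$ for sets with $|S_i|=i$. Since $i^t-(i-1)^t\leq i^{t-1}$ and $f_i\leq i^{-t}\|f\|_{1/t}$, summation by parts gives
\begin{align*}
\sum_i(f_i-f_{i+1})i^t\leq\sum_if_i\,i^{t-1}\leq(1+\ell\ln|\X|)\|f\|_{1/t}.
\end{align*}
A general $f\geq0$ is a sum of $\nu$ such functions, each of norm at most $|f|_{\bar r}$. With~\eqref{eq:weak}, we conclude that
\begin{align*}
C_{a,b}(\bar\sigma,\bar r)\leq2J\nu(1+\ell\ln d)(1+\ell\ln|\X|)\,\Gamma .
\end{align*}
The prefactor is at most a fixed power of $\ell+1$, uniformly in $(a,b)$. Lemma~\ref{lem:super} and~\eqref{eq:Gamma} now give $\sup\varphi(a,b)\geq\ell\Lambda(a,b)-c_1\log(\ell+1)$. Finally, $\Lambda(a,b)\geq L(R)-(1-a)R$ by~\eqref{eq:L}.
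\end{proof}

Fix $R\geq0$. By Lemma~\ref{lem:pairs} and the minimax theorem on the compact set $\Delta$, there is a finite convex combination of the functions~\eqref{eq:phi} such that, on all of $\Delta$,
\begin{align}\label{eq:mix}
\sum_iw_i\varphi_i(a,b)+(1-a)\ell R\geq\ell L(R)-\delta_\ell,
\end{align}
where $\delta_\ell:=c_1\log(\ell+1)+1$. Affine functions on $\Delta$ form a three-dimensional space. By Carath\'eodory's theorem, four terms suffice.

Let $N:=\lfloor n/\ell\rfloor$. Use the $i$th test pair on $\lfloor w_iN\rfloor$ blocks of length $\ell$, with all blocks disjoint and independently permuted. Use the pair $(1,I)$ on the remaining symbols. The tensor product is a random pair $(f,F)$ for $(X^n,A^n)$. The quantities $v,\beta_0,\xi,\zeta$ multiply over blocks, so its function~\eqref{eq:phi} satisfies
\begin{align}\label{eq:product}
\varphi=\sum_i\lfloor w_iN\rfloor\varphi_i\geq N\sum_iw_i\varphi_i-4c_0\ell .
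\end{align}

Let $\beta=2^{-nR}$ and $\theta=\min\{1,\beta/\beta_0\}$. Apply Lemma~\ref{lem:round} to $(\theta f,F)$ with $K=\min\{1/(\theta\xi),1/\zeta\}$. This gives
\begin{align*}
2(e+n\ln d)\,G(\beta)\geq\min\Big\{\frac v\xi,\ \frac v\zeta,\ \frac{v\beta}{\beta_0\zeta}\Big\}.
\end{align*}
The three terms are the values of $2^{\varphi(a,b)}\beta^a$ at the vertices $(0,1)$, $(0,0)$, and $(1,0)$ of $\Delta$. Using~\eqref{eq:mix}, \eqref{eq:product}, and $n\geq N\ell$, we obtain
\begin{align*}
\Phi_n(nR)&+\log(2(e+n\ln d))\\
&\geq\min_{(a,b)\in\Delta}\big[\varphi(a,b)+(1-a)nR\big]\\
&\geq N\ell L(R)-N\delta_\ell-4c_0\ell .
\end{align*}
Taking $\tau=I$ in~\eqref{eq:sdp} shows that $L(R)\leq\Q\leq\log d$. Hence $N\ell L(R)\geq nL(R)-\ell\log d$. The choice $\ell=\lceil\sqrt{n\log n}\rceil$ gives
\begin{align*}
\Phi_n(nR)\geq nL(R)-O(\sqrt{n\log n}),
\end{align*}
with a constant that depends only on $p$ and $d$. Lemma~\ref{lem:reduce} and $H_\infty(X^n)=nH_\infty(X)$ complete the proof of (ii).

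\subsection{Proof of Theorem~\ref{tho:oneshot}}\label{app:oneshot}
The constraint in~\eqref{eq:D} says that
\begin{align}\label{eq:dual}
\tr(FTf)\leq u(f)+\tr\tau F
\end{align}
for all pairs with $0\leq f\leq1$, $p(f)\leq\beta$, and $0\preceq F\preceq I$. Summing~\eqref{eq:dual} over a family that is feasible for $G(\beta)$ gives $G(\beta)\leq D(\beta)$.

Conversely, put $\kappa:=2(e+\ln d)G(\beta)$. Let $\mathcal K$ be the compact convex set of pairs $u\geq0$, $\tau\succeq0$ with $\sum_xu(x)+\tr\tau=\kappa$. By Lemma~\ref{lem:round}, every random pair as in that lemma satisfies
\begin{align*}
\E\tr(FTf)&\leq\kappa\max\{\|\E f\|_\infty,\|\E F\|_\infty\}\\
&=\max_{(u,\tau)\in\mathcal K}\E\big[u(f)+\tr\tau F\big].
\end{align*}
The expectations are linear in the law of $(f,F)$ and affine in $(u,\tau)$. By the minimax theorem, one $(u,\tau)\in\mathcal K$ satisfies~\eqref{eq:dual} for all pairs. Thus $D(\beta)\leq\kappa$, and
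\begin{align*}
\Phi(k)\leq U(k)\leq\Phi(k)+\log(e+\ln d)+1.
\end{align*}
Lemma~\ref{lem:reduce} gives the stated bounds on $\Q_M$ and $\Q_M^{\det}$.

If $\tau^*$ attains the minimum in~\eqref{eq:sdp}, then $Tf\preceq p(f)\tau^*$ for all $f\geq0$. So $(u,\tau)=(0,\beta\tau^*)$ is feasible, and $U(k)\leq\Q$. For $k\geq\log(1/p_{\min})$, \eqref{eq:shatter} gives $U(k)\geq\Phi(k)\geq\Q$.

\subsection{Proof of Proposition~\ref{prop:edge}: Comparison with R\'enyi Information}\label{app:edge}
If $a+b=1$, then $|f|_r$ is a weighted $\ell_1$ norm, and the maximum over $f$ is attained at a point mass. Hence
\begin{align*}
C_{1-b,b}(\sigma,r)^\alpha=\max_x\frac{p(x)\|\rho^x\|_\sigma^\alpha}{r(x)} .
\end{align*}
The infimum over $r$ is $\sum_xp(x)\|\rho^x\|_\sigma^\alpha$. Since $b(\alpha-1)=1-b$, the first claim follows.

For~\eqref{eq:qubit}, take $b=1/2$, $a=1/(1+\eta)-1/2$, $r=p$, and $\sigma=\mathrm{diag}(1-\lambda,\lambda)$. Up to scale, a nonzero $f\geq0$ has the form $f(x)=1+\epsilon x$ with $|\epsilon|\leq1$. Then $Tf=\sigma+\frac{\epsilon\eta}2(\ket0\bra1+\ket1\bra0)$, which gives $\|Tf\|_\sigma^2=1+\eta\epsilon^2$. Also, $|f|_r=(\E f(X)^{1+\eta})^{1/(1+\eta)}$. By (F6), $C_{a,b}(\sigma,r)\leq1$, and so $L(R)\leq(1-a)R$.

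\subsection{Proof of Proposition~\ref{prop:threshold}: The Threshold for Pure States}\label{app:threshold}
Let $\{F_x\}\in\mathcal O$ attain $R^*$, and put $\pi(x):=2^{-\Q}\tr(\rho^xF_x)$. Applying~\eqref{eq:shatter} to the product POVM gives
\begin{align*}
\Phi_n(nR)\geq n\Q+\log\pi^{\otimes n}\{x^n:p^{\otimes n}(x^n)\geq2^{-nR}\}.
\end{align*}
For $R>R^*$, this probability tends to one by the law of large numbers. Then~\eqref{eq:upper} gives $L(R)=\Q$. Continuity covers $R=R^*$.

Now let $R<R^*$ and write $\rho^x=\ket{\psi_x}\bra{\psi_x}$. We may assume that the $\ket{\psi_x}$ span the space. Indeed, restricting to their span changes no guessing probability, and hence does not change $L$, by Theorem~\ref{tho:main}. For $0<\gamma<1$, semidefinite duality gives
\begin{align*}
W(\gamma)&:=\max_{\{F_x\}}\sum_xp(x)^\gamma\tr(\rho^xF_x)\\
&=\min\{\tr\tau:\tau\succeq p(x)^\gamma\rho^x\ \forall x\}.
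\end{align*}
As $\gamma\to0$, every limit point of maximizing POVMs lies in $\mathcal O$. Expanding $p(x)^\gamma=1+\gamma\ln p(x)+O(\gamma^2)$ and using $\sum_x\tr(\rho^xF_x)\leq2^\Q$, we get
\begin{align}\label{eq:W}
\log W(\gamma)\leq\Q-\gamma R^*+o(\gamma).
\end{align}

Let $\tau_\gamma$ attain the minimum. It lies in the compact set of positive definite matrices with $\tau\succeq(p_{\min}/|\X|)\sum_x\rho^x$ and $\tr\tau\leq2^\Q$. Let $\ket{\phi_x}$ be the unit vector parallel to $\tau_\gamma^{-1/2}\ket{\psi_x}$. The states are distinct, so by compactness there is $\theta<1$, independent of $\gamma$, with $(1+|\langle\phi_x|\phi_{x'}\rangle|)/2\leq\theta$ for $x\neq x'$.

For a unit vector $\ket w$, put $y_x:=p(x)^\gamma|\bra w\tau_\gamma^{-1/2}\ket{\psi_x}|^2$. The constraint on $\tau_\gamma$ gives $y_x\leq|\langle w|\phi_x\rangle|^2\leq1$. The sum of the projections onto $\ket{\phi_x}$ and $\ket{\phi_{x'}}$ has norm $1+|\langle\phi_x|\phi_{x'}\rangle|$, so $y_x+y_{x'}\leq2\theta$. Thus at most one $y_x$ exceeds $\theta$, and
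\begin{align*}
\|y\|_{1/\gamma}\leq(1+|\X|\theta^{1/\gamma})^\gamma=2^{o(\gamma)},
\end{align*}
uniformly in $\ket w$. Take $(a,b)=(1-\gamma,0)$ and $\sigma=\tau_\gamma/W(\gamma)$. For $f\geq0$, H\"older's inequality gives
\begin{align*}
\|Tf\|_\sigma&=W(\gamma)\max_{w}\sum_xp(x)^{1-\gamma}f(x)\,y_x\\
&\leq2^{o(\gamma)}W(\gamma)\,|f|_r .
\end{align*}
With~\eqref{eq:W}, we obtain $L(R)\leq\Q-\gamma(R^*-R)+o(\gamma)$. This is less than $\Q$ for small $\gamma$.

For the last claim, note that $R^*\geq H_\infty(X)$. Equality holds exactly when some optimal POVM has $\tr(\rho^xF_x)=0$ for every $x$ that is not most likely. This is equivalent to the stated condition.

\subsection{Proof of Proposition~\ref{prop:collective}: Advantage of Collective Measurements}\label{app:collective}
For the lower bound, it suffices to treat $j=1$, because independent repetitions multiply both guessing probabilities. So let $n=M=2^m=1/\lambda$. Divide the qubits into $n/m$ groups of size $m$. Let $h_1,\dots,h_m\in\{-1,1\}^m$ be the rows of a Hadamard matrix. Call $(g,i)$ a match if the data in group $g$ equal $h_i$.

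Let $Z$ be a uniformly chosen match, or a uniformly chosen pair $(g,i)$ if there is none. By symmetry, $Z$ is uniform on $n$ values. A match exists with probability $1-(1-m/n)^{n/m}\geq1-1/e$.

Let $\ket{e_{g,k}}$ be the computational basis vector whose only $1$ is in position $k$ of group $g$. The vectors $m^{-1/2}\sum_kh_i(k)\ket{e_{g,k}}$ are orthonormal. The adversary measures in a basis that contains them and guesses the corresponding $(g,i)$. If $(g,i)$ is a match, this outcome has probability $m\lambda(1-\lambda)^{n-1}\geq m/(en)$. The advantage is therefore at least $\log(m(1-1/e)/e)\geq\log(m/5)$.

For the upper bound, put $\alpha=m/4$ and $q=1+1/m$. Let $Y$ be the outcome of any POVM on one qubit, and let $\mu:=\E[X|Y]$. Then $\E\mu=0$, $|\mu|\leq1$, and $\E|\mu|\leq\eta\leq2^{1-m/2}$. For $|\epsilon|\leq1$, the binomial theorem and $m\geq16$ give
\begin{align*}
\E(1+\epsilon\mu)^\alpha\leq1+2^{1-m/4}\epsilon^2\leq1+\frac{\epsilon^2}8\leq\Big(1+\frac{\epsilon^2}m\Big)^{\alpha/2}.
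\end{align*}
By (F6), every $f\geq0$ satisfies
\begin{align}\label{eq:local}
\big\|\E[f|Y]\big\|_{L_\alpha}\leq\|f\|_{L_q},
\end{align}
where the norms are taken with respect to the probability laws.

We extend~\eqref{eq:local} to the transcript $Y$ of a sequential adversary by induction on $n$. By convexity, we may assume that the adversary uses no private randomness. Suppose qubit $1$ is measured first, with outcome $y_1$. Given $y_1$, the bit $X_1$ is independent of the remaining data and outcomes, and the remaining data are still uniform. By Minkowski's inequality and the induction hypothesis, the conditional $L_\alpha$ norm of $\E[f|Y]$ given $y_1$ is at most
\begin{align*}
\sum_{x_1}\mathbb P\{X_1=x_1|y_1\}\,\|f(x_1,\cdot)\|_{L_q}.
\end{align*}
Applying the one-qubit inequality to $x_1\mapsto\|f(x_1,\cdot)\|_{L_q}$ completes the induction.

Let $\widehat Z$ be the guess, and let $\beta:=\max_z\mathbb P\{Z=z\}\geq1/M$. H\"older's inequality and~\eqref{eq:local} give
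\begin{align*}
\mathbb P\{Z=\widehat Z\}&\leq\sum_z\mathbb P\{\widehat Z=z\}^{1-1/\alpha}\,\mathbb P\{Z=z\}^{1/q}\\
&\leq\beta^{1/q-1/\alpha}.
\end{align*}
The advantage is thus at most $(1-1/q+1/\alpha)\log M\leq(5/m)\log M=5j$.

\end{document}
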